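# Factorizations versus Iterations in the Trust Region Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trust region step may be computed with no factorization, as in the conjugate gradient method, with one, as in the dogleg method, or with several, as in the Hebden–Moré iteration. We determine how many iterations each factorization can save in the worst case. The arithmetic is exact, and the matrix $B$ is accessed only through products and through solves with shifted matrices $B+\sigma I$.

Suppose that the eigenvalues of $B$ lie in a known interval $[1,\kappa]$ and that a fixed number $m$ of adaptively chosen shifts is allowed. The best deterministic method for obtaining a fixed fraction of the optimal decrease uses $\Theta(\kappa^{1/e_m})$ products and solves, where $e_0,e_1,e_2,e_3,\ldots=2,10,42,170,\ldots$. If only $B$ itself is factored, the exponent is $1/4$. With randomization and unlimited shifts, the optimal count is $\Theta(\log\log\kappa)$.

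For normalized indefinite problems, fixed $m$ and small absolute accuracy $\varepsilon$, the optimal randomized count is $\Theta(\varepsilon^{-1/(2m+2)}\log n)$. The lower bounds require the dimension $n$ to be at least a fixed power of $\kappa$ or of $1/\varepsilon$.

**Key words.** trust regions, pencil problem, preconditioning, lower bounds, negative curvature

## 1. Introduction

Every iteration of a trust region method calls for an approximate solution of

$$\varphi^*=\min\{\varphi(p):\|p\|_C\le\delta\},\qquad \varphi(p)=g^Tp+\tfrac12p^TBp. \tag{1.1}$$

Here $B$ is a symmetric matrix of order $n$, $g\ne0$, and $\|p\|_C^2=p^TCp$ with $C$ symmetric positive definite. A feasible point $p^*$ is a solution if and only if

$$(B+\alpha^*C)p^*=-g, \tag{1.2}$$

where $\alpha^*\ge0$, $B+\alpha^*C$ is positive semidefinite, and $\alpha^*=0$ unless $p^*$ is on the boundary [13].

The classical methods differ in how many members of the pencil $B+\sigma C$ they factor. The iterations of Hebden and Moré [10], [13] factor a new one for each estimate of $\alpha^*$. The dogleg method [15] factors only $B$. Steihaug [17], observing that either may be too costly for large problems, factors none and applies the preconditioned conjugate gradient (PCG) method. His preconditioner is the matrix $C$ that defines the region, so a preconditioner suited to $B$ can be used only by changing the problem.

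This leaves a basic question. When the norm is prescribed, how much work does a factorization or a preconditioner save, and how many are needed to make the problem easy?

We study the question in the following model. By a change of variables, take $C=I$ and $\delta=1$. A *method* is given $g$ and bounds on the spectrum of $B$, and returns a point of the unit ball. It learns about $B$ through *operations*. An operation is a product $Bv$ or a solve $(B+\sigma I)^{-1}v$, where the vector $v$ and the real *shift* $\sigma$ may depend on all earlier results. A solve also reports whether $B+\sigma I$ is positive definite. If that matrix is singular, the solve reports only this fact.

We count the number $N$ of operations and the number $m$ of distinct shifts, which is the number of factorizations. All other computation is exact and free. Methods that inspect the entries of $B$ or of its factors are outside the model.

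Let $I\preceq B\preceq\kappa I$, fix $0<\theta<1$, and ask for a step with $\varphi(p)\le\theta\varphi^*$. Put

$$e_0=2,\qquad e_m=4e_{m-1}+2=\tfrac23(4^{m+1}-1). \tag{1.3}$$

For fixed $m$ and $n$ at least a fixed power of $\kappa$, we prove that the best deterministic method has the following worst case cost, up to factors depending only on $m$ and $\theta$.

| Shifts | none | $\sigma=0$ only | 1 | 2 | 3 | $m$ |
|---|---|---|---|---|---|---|
| Operations | $\kappa^{1/2}$ | $\kappa^{1/4}$ | $\kappa^{1/10}$ | $\kappa^{1/42}$ | $\kappa^{1/170}$ | $\kappa^{1/e_m}$ |

The upper bounds need only preconditioners of fixed quality, while the lower bounds allow exact solves. The lower bounds also hold for randomized methods that fail with probability at most $2^{-m-1}$. For success probability $2/3$ we prove the weaker exponent $1/e_{2m}$. This still shows that no bounded number of shifted solves can guarantee even one percent of the optimal decrease.

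Negative curvature changes the answer. For $\|B\|\le1$, $\|g\|\le1$ and small absolute accuracy $\varepsilon$, the optimal randomized cost with a fixed number $m$ of shifts is of order $\varepsilon^{-1/(2m+2)}\log n$, provided $n$ is at least a fixed power of $1/\varepsilon$. In such dimensions, if $N$ is to be polylogarithmic in $1/\varepsilon$, indefinite problems need $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ factorizations. Convex problems need only $O(\log\log(1/\varepsilon))$.

The case $m=0$ is well understood. Upper bounds are given in [4] and [9], the former for the Lanczos method of [8]. Lower bounds for linear systems, trust region problems and eigenvalue problems are given in [14], [4] and [16].

With solves by $B$ one obtains the extended Krylov spaces of [6]. Their $\kappa^{1/4}$ rate is known [11], and they have been applied to (1.1) in [1]. Ye [18] obtained an $O(\log\log(1/\varepsilon))$ iteration bound by combining bisection with Newton's method. His iterations may spend $O(n^3)$ arithmetic on the entries of $B$, so his result does not conflict with our bound for indefinite problems. We know of no earlier lower bound for (1.1) that permits adaptively shifted solves.

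In § 2, we give the algorithm for convex problems. In § 3, we reduce arbitrary methods to procedures that observe rational moments of a measure. The lower bounds for convex problems are proved in § 4, and the last section treats negative curvature.

Throughout, $c$ is a sufficiently small and $c_0$ a sufficiently large positive absolute constant. Constants in $O(\cdot)$ are absolute unless parameters are declared fixed.

## 2. The basic algorithm

Whenever $B+\alpha I$ is positive definite, write

$$p_\alpha=-(B+\alpha I)^{-1}g,\qquad \|x\|_\alpha^2=x^T(B+\alpha I)x,\qquad w(\alpha)=\|p_\alpha\|_\alpha^2=-g^Tp_\alpha .$$

Completing the square gives

$$\varphi(p)+\tfrac12\alpha\|p\|^2=-\tfrac12w(\alpha)+\tfrac12\|p-p_\alpha\|_\alpha^2. \tag{2.1}$$

In this section $I\preceq B\preceq\kappa I$ with $\kappa\ge2$. For each shift $\sigma\ge0$ we assume only that we can apply $M_\sigma^{-1}$, where $M_\sigma$ is symmetric positive definite and the ratio of the extreme eigenvalues of $M_\sigma^{-1}(B+\sigma I)$ is at most a known number $\gamma$. Exact solves have $\gamma=1$. The value $\sigma=\infty$ stands for the identity matrix and is not counted as a shift.

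Put $z(\alpha)=(1+\alpha)/(\kappa+\alpha)$ and $z(\infty)=1$. As $\lambda$ ranges over $[1,\kappa]$, the quotient $(\lambda+\alpha)/(\lambda+\sigma)$ varies by the factor

$$\chi(\alpha,\sigma)=\max\left\{\frac{z(\alpha)}{z(\sigma)},\frac{z(\sigma)}{z(\alpha)}\right\}.$$

For finite positive arguments, $\chi(\alpha,\sigma)\le\max\{\alpha/\sigma,\sigma/\alpha\}$. By the Chebyshev bound, PCG with preconditioner $M_\sigma$, started at zero, finds $x$ with $\|x-p_\alpha\|_\alpha\le\xi\|p_\alpha\|_\alpha$ in

$$O\left(\sqrt{\gamma\chi(\alpha,\sigma)}\,\log(2/\xi)\right) \tag{2.2}$$

operations. Its iterates satisfy $-g^Tx=w(\alpha)-\|x-p_\alpha\|_\alpha^2$.

Let $W=\max\{w,1\}$. Taking $\xi=1/2$ and $\widehat W(\alpha)=\max\{-g^Tx,1\}$ gives $W/2\le\widehat W\le W$. We call this *sampling at* $\alpha$, and define the interval

$$E(\alpha)=\left[\min\left\{\widehat W,\sqrt{\alpha\widehat W}\right\},\ 2\max\left\{\widehat W,\sqrt{\alpha\widehat W}\right\}\right].$$

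The algorithm searches for the fixed point of $W$ instead of the multiplier $\alpha^*$. A sample tells more about this point than on which side it lies, and each factorization will divide the logarithmic length of the search interval by four.

Let $q=\kappa^{1/e_m}$, $d=2q$ and $\epsilon=c(1-\theta)$.

**Step 1:** Set $\sigma=\infty$ and sample at $\alpha=\kappa/d^2$. If $\widehat W(\alpha)\ge\alpha/2$, go to Step 4. Otherwise set $Y=[1,\alpha]\cap E(\alpha)$.

**Step 2:** Let $\sigma$ be the geometric mean of the endpoints of $Y$. Using $M_\sigma$, sample at $\alpha_-=\sigma/d^2$ and $\alpha_+=\sigma d^2$.

**Step 3:** If $\widehat W(\alpha_+)>\alpha_+$, replace $Y$ by $Y\cap[\alpha_+,\infty)\cap E(\alpha_+)$ and return to Step 2. If $\widehat W(\alpha_-)<\alpha_-/2$, replace $Y$ by $Y\cap(0,\alpha_-]\cap E(\alpha_-)$ and return to Step 2.

**Step 4:** Consider all $\beta\in[0,\infty]$ such that $z(\beta)/z(\sigma)$ is an integer power of $1+\epsilon^2$ and $\chi(\beta,\sigma)\le6d^2/\epsilon$. For each, compute a PCG approximation $x_\beta$ of $p_\beta$ with preconditioner $M_\sigma$ and $\xi=\epsilon^2$, taking $x_\infty=-g$. Return the minimizer of $\varphi$ over the unit ball of their span.

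**THEOREM 2.1.** *Let $I\preceq B\preceq\kappa I$ and $0<\theta<1$. The algorithm returns a feasible $p$ with $\varphi(p)\le\theta\varphi^*$. It uses at most $m$ shifts and*

$$O\left((m+C_\theta)\sqrt\gamma\,\kappa^{1/e_m}\right)$$

*operations, where $C_\theta$ depends only on $\theta$. With the shift $\sigma=0$ alone, $O(C_\theta\sqrt\gamma\,\kappa^{1/4})$ operations suffice.*

The proof uses three facts about the fixed point. Let $a>0$ be the unique solution of $w(a)=a$. Then $\bar a=\max\{a,1\}$ is the fixed point of $W$. The *ratio* of an interval $[s,t]$ is $t/s$.

**LEMMA 2.2.**

(i) *$\alpha^*\le a$ and $a/2\le-\varphi^*\le a$.*

(ii) *For every $\alpha>0$, the point $\bar a$ lies between $W(\alpha)$ and $\sqrt{\alpha W(\alpha)}$. In particular $\bar a\in E(\alpha)$.*

(iii) *If an interval has ratio $r$ and has $\alpha$ as an endpoint, its intersection with $E(\alpha)$ has ratio at most $2\sqrt r$.*

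*Proof.* Since $a\|p_a\|^2\le w(a)=a$, the point $p_a$ is feasible, and so $\alpha^*\le a$. By (2.1), $\varphi(p_a)\le-a/2$, and $\varphi\ge-a$ on the unit ball. This proves (i).

The function $W$ is nonincreasing and $\alpha W(\alpha)$ is nondecreasing. Hence $\alpha\le\bar a$ implies $W(\alpha)\ge\bar a$ and $\alpha W(\alpha)\le\bar a^2$. Both inequalities reverse when $\alpha\ge\bar a$. This proves (ii).

For (iii), put $v=\widehat W/\alpha$ and divide all intervals by $\alpha$. If $v\ge1$, the intersection with $[1/r,1]$ is at most a point, and the intersection with $[1,r]$ has ratio at most $\min\{r,2v\}/\sqrt v\le\sqrt{2r}$. If $v<1$, the intersection with $[1,r]$ has ratio at most $2$, and the intersection with $[1/r,1]$ has ratio at most $2\sqrt v/\max\{v,1/r\}\le2\sqrt r$. Q.E.D.

*Proof of Theorem 2.1.* We first count the shifts. If $m=0$, then $\alpha=1/4$ in Step 1 and we pass directly to Step 4.

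Let $m\ge1$. By Lemma 2.2(ii), failure of the test in Step 1 implies $\bar a<\alpha$. The two tests in Step 3 imply $\bar a>\alpha_+$ and $\bar a<\alpha_-$, respectively. Thus $Y$ always contains $\bar a$.

By Lemma 2.2(iii), the first interval $Y$ has ratio at most

$$2\sqrt\kappa/d=q^{e_m/2-1}=q^{2e_{m-1}}.$$

Suppose that Step 2 is entered with ratio at most $q^{2e_j}$. If $j=0$, then $Y\subset[\alpha_-,\alpha_+]$, so neither test in Step 3 succeeds. If $j\ge1$ and a test succeeds, the part of $Y$ beyond the corresponding sample point has ratio at most $q^{e_j}/d^2$. The new interval then has ratio at most $2q^{e_j/2}/d=q^{2e_{j-1}}$. Hence Step 2 is executed at most $m$ times.

By (2.2), each sample costs $O(\sqrt\gamma\,d)$ operations. The costs in Step 4 form two geometric series, with sum $O(\sqrt\gamma\,d\,\epsilon^{-5/2}\log(1/\epsilon))$. This gives the stated count.

It remains to bound the decrease. On entry to Step 4, either $\sigma=\infty$ and $\bar a\ge\kappa/(2d^2)$, or $\alpha_-/2\le\bar a\le2\alpha_+$. In both cases $\chi(\bar a,\sigma)\le3d^2$.

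Put $\alpha=\max\{\alpha^*,\epsilon a\}$, so that $\epsilon a\le\alpha\le a$. Then $\chi(\alpha,\bar a)\le2/\epsilon$; when $a<1$ this follows from $z(1)/z(0)\le2$. Therefore $\chi(\alpha,\sigma)\le6d^2/\epsilon$, and some $\beta$ in Step 4 has $\chi(\alpha,\beta)\le1+\epsilon^2$. The matrices $B+\alpha I$ and $B+\beta I$ are proportional to within this factor. So a multiple $x$ of $x_\beta$ satisfies

$$\|x-p_\alpha\|_\alpha^2=O(\epsilon^4w(\alpha)).$$

The point $p_\alpha$ is feasible. Either it is optimal or $\alpha=\epsilon a$, so (2.1) gives $\varphi(p_\alpha)\le\varphi^*+\epsilon a/2$. It also gives $w(\alpha)\le-2\varphi^*\le2a$. Since $\alpha\ge\epsilon a$, we obtain $\|x-p_\alpha\|=O(\epsilon)$, and

$$\varphi(x)-\varphi(p_\alpha)\le\alpha\|x-p_\alpha\|+\tfrac12\|x-p_\alpha\|_\alpha^2=O(\epsilon a).$$

By convexity and Lemma 2.2(i), the feasible point $x/\max\{1,\|x\|\}$ has value at most $(1-O(\epsilon))\varphi^*\le\theta\varphi^*$.

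Finally, $\chi(\alpha,0)\chi(\alpha,\infty)=\kappa$ for every $\alpha$, so one of the two factors is at most $\sqrt\kappa$. Executing Step 4 with $d=\kappa^{1/4}$, once for $\sigma=0$ and once for $\sigma=\infty$, proves the last assertion. Q.E.D.

## 3. Reduction to moments

Let $\mu=\sum_{i=1}^r\mu_i\delta_{\lambda_i}$ with all $\mu_i>0$, where $\delta_\lambda$ is a unit point mass. A problem *has measure* $\mu$ if the $\lambda_i$ are the eigenvalues of $B$ and $g^Tf(B)g=\int f\,d\mu$ for all $f$. The value $\varphi^*$ is determined by $\mu$. The *degree* of a rational function is its number of poles in the extended plane, counted with multiplicity.

The hard problems contain one important eigenvalue, concealed by several layers of eigenvalues with random weights. A layer can be penetrated only by a shift placed near it.

Fix $0<\eta<1/2$, an integer $D$, and a complete tree of depth $h$ in which every interior vertex has $K$ children. Attach the following objects to the tree.

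- Each vertex $v$ has a bounded *window* $\Omega_v\subset\mathbb C$.
- Each vertex $v$ has a *mask* $\rho_v$, a measure on finitely many fixed real points with Gaussian weights. All weights are independent. Certain values of the mask, all with positive weights, are called *good*, and they occur with probability $1-O(\eta)$.
- Each leaf has a *target*, which is a fixed positive point mass.

Let $\mu_v$ be the sum of the masks on the path from the root to $v$. For a leaf, let $\mu_v^+$ be $\mu_v$ plus the target. Suppose that a notion of acceptable step is given, and write sd for standard deviation. We make four assumptions.

**A.1.** The windows of the children of $v$ are disjoint subsets of $\Omega_v$.

**A.2.** Let $\rho$ be a good value of the mask of a child of $v$, or the target if $v$ is a leaf. The atoms of $\rho$ and $\rho_v$ lie in one real interval contained in $\Omega_v$. Moreover,

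$$\left|\int f\,d\rho\right|\le\eta\ \mathrm{sd}\left(\int f\,d\rho_v\right)$$

for every real rational $f$ of degree at most $D$ with no pole in $\Omega_v$.

**A.3.** Each leaf $v$ has a number $\tau_v$ such that, for good masks, $\varphi^*>\tau_v$ under $\mu_v$, while every acceptable step under $\mu_v^+$ has $\varphi(p)\le\tau_v$.

**A.4.** For good masks and each leaf $v$, both $\mu_v$ and $\mu_v^+$ satisfy

$$n\min_i\mu_i/\mu(\mathbb R)\ge(rD/\eta)^{c_1}, \tag{3.1}$$

where $c_1$ is the absolute constant determined in the proof of Lemma 3.2.

**THEOREM 3.1.** *Assume A.1–A.4. Consider a randomized method using at most $m$ shifts and $N$ operations, where $4(N+1)\le D$. There is a problem of order $n$, with measure $\mu_v^+$ and good masks, on which its probability of returning an acceptable step is at most*

$$\Pr\{\mathrm{Bin}(h,1-1/K)<m\}+O((h+1)\eta).$$

*The first term may be omitted if the method never uses a shift $\sigma$ with $-\sigma$ in the window of the root.*

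We first eliminate the vectors. A *moment procedure* for an unknown atomic measure $\mu$ is a randomized procedure of the following kind. It announces shifts $\sigma$, and for each is told whether $-\sigma$ is an atom and whether all atoms exceed $-\sigma$. It adaptively requests finitely many integrals $\int f\,d\mu$ of real rational functions. Their finite poles must be among the points $-\sigma$ already announced and must not be atoms. Every linear combination of the requested functions must have degree at most $D$. The procedure ends by returning a number.

The next lemma follows the approach of Chewi et al. [5], also used in [2], which combines a reduction to block Krylov methods with a Gaussian approximation of Wishart matrices. We need it for rational functions with adaptively chosen poles.

**LEMMA 3.2.** *For each method as in Theorem 3.1 there is a moment procedure with at most $m$ shifts that has the following property. For every positive $\mu$ satisfying (3.1), there is a random problem of order $n$ with measure $\mu$ such that the output of the procedure and the value $\varphi(p)$ attained by the method have distributions within $O(\eta)$ in total variation.*

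*Proof.* Add one operation that computes $Bp$, so that $\varphi(p)$ is determined by the observed vectors. Put $s=N+1$ and $\nu_i=n\mu_i/\mu(\mathbb R)$. Choose integers $n_i$ with sum $n$ and $|n_i-\nu_i|<1$.

Let $\Lambda$ be block diagonal with blocks $\lambda_iI_{n_i}$. Let $g_0$ have first entry $\sqrt{\mu_i}$ in block $i$ and zeros elsewhere. Take $B=U^T\Lambda U$ and $g=U^Tg_0$, where $U$ is a Haar distributed orthogonal matrix.

We reveal $U$ only on the span $V$ of the vectors seen so far. Conditionally on this information, $U$ is a uniformly distributed isometry from $V^\perp$ to $(UV)^\perp$. Initially $g$ is a uniformly distributed vector of length $\|g_0\|$.

At operation $j$, the component of the input $v$ orthogonal to $V$ is mapped along the projection of a fresh standard Gaussian vector $z_j$ on $(UV)^\perp$, and $V$ is enlarged to contain $v$. We then form $y=\Lambda Uv$ or $y=(\Lambda+\sigma I)^{-1}Uv$. The component of $y$ in $UV$ is mapped back by the known part of $U$. The remainder is mapped to a uniformly distributed vector of the same length in $V^\perp$.

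Let $Q_j(\lambda)$ be the product of the factors $\lambda+\sigma$ over the nonsingular solves among the first $j$ operations. Let $\mathcal R_j$ consist of the functions $P/Q_j$, where $P$ is a polynomial of degree at most $j$. These spaces are nested. By induction, each vector of $UV$ has a known expression

$$f_0(\Lambda)g_0+\sum_{l\le j}f_l(\Lambda)z_l,\qquad f_l\in\mathcal R_j .$$

The simulation uses only inner products of such vectors. These are sums of terms

$$\int f\,d\mu,\qquad \sum_if(\lambda_i)\sqrt{\mu_i}\,(\zeta_i)_l,\qquad \sum_if(\lambda_i)(S_i)_{ll'}, \tag{3.2}$$

where $f$ is a product of two members of $\mathcal R_j$. Here $\zeta_i\in\mathbb R^s$ lists the first entries of $z_1,\ldots,z_s$ in block $i$, and $S_i$ is their Gram matrix in that block.

The matrix $S_i-\zeta_i\zeta_i^T$ is Wishart with $n_i-1$ degrees of freedom and is independent of $\zeta_i$. Write $S_i=\nu_iI+\sqrt{\nu_i}X$ and $X'=X-\zeta_i\zeta_i^T/\sqrt{\nu_i}$. Given $\zeta_i$, the logarithm of the density of $X$ is, up to a constant,

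$$\tfrac12(n_i-s-2)\operatorname{tr}\log(I+X'/\sqrt{\nu_i})-\tfrac12\sqrt{\nu_i}\operatorname{tr}X'.$$

Put $Z=s\sqrt{r/\eta}$. When $\|\zeta_i\|\le Z$ and $\|X\|_F\le Z$, Taylor expansion shows that this expression equals

$$-\tfrac14\operatorname{tr}X^2+O\left(Z^{O(1)}/\sqrt{\nu_i}\right).$$

The error is $O(\eta/r)$ if $c_1$ is large enough.

By Markov's inequality, each restriction on the norms fails with probability $O(\eta/r)$. The same is true when $X$ has the Gaussian density proportional to $\exp(-\frac14\operatorname{tr}X^2)$. We may therefore replace all $r$ matrices $X$ by independent matrices with this density, independent of the $\zeta_i$, at a total variation cost of $O(\eta)$.

After the replacement, the quantities (3.2) form a Gaussian process indexed by $f,l,l'$. Its means and covariances are determined by $n$, $\mu(\mathbb R)$, $\int f\,d\mu$ and $\int ff'\,d\mu$. Each value needed can thus be sampled from its conditional distribution, using only integrals of functions $P/Q_j^4$ with $\deg P\le4j$. These functions form nested linear spaces whose members have degree at most $D$.

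This defines a moment procedure that does not depend on $\mu$. If it meets inconsistent data, as may happen after the replacement or for a signed measure, it returns $+\infty$. Q.E.D.

*Proof of Theorem 3.1.* Take the procedure of Lemma 3.2 and fix a vertex $v$. Halt the procedure as soon as it announces a shift with $-\sigma\in\Omega_v$. We claim that its halted records under $\mu_v$ and $\mu_v+\rho$ are within $O(\eta)$ in total variation, where $\rho$ is the mask of a child of $v$ or the target of the leaf $v$.

Condition on the random choices of the procedure, on the masks above $v$, and on a good value of $\rho$. By A.2, the reports about atoms agree under the two measures. The random part of $\int f\,d\rho_v$ is $u(f)^T\xi$, where $\xi$ is a standard Gaussian vector and $u$ is linear. By A.2, $|\int f\,d\rho|\le\eta\|u(f)\|$ on the span of the requests.

Apply the Gram–Schmidt process to the requests as they are made. A request with $u(f)=0$ has the same answer under both measures, so we may assume that the vectors $u(f_k)$ are orthonormal. Given the past, the centered $k$th answer has law $\mathcal N(0,1)$ under one measure and $\mathcal N(a_k,1)$ under the other, where $a_k=\int f_k\,d\rho$.

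Applying A.2 to $\sum a_kf_k$ gives $\sum a_k^2\le\eta^2$ along every record. By the chain rule, the relative entropy is at most $\eta^2/2$. Pinsker's inequality proves the claim.

Number the distinct shifts in order of appearance. Let $T_v$ be the number of the first one with $-\sigma\in\Omega_v$, or $\infty$ if there is none. Let $P_j(k)$ be the probability under $\mu_v$ that $T_v\le k$, averaged over the vertices of depth $j$.

If $v'$ is a child of $v$ and $T_{v'}\le k$, then either $T_v\le k-1$, or $T_v=k$ and the $k$th point $-\sigma$ lies in $\Omega_{v'}$. This alternative is determined by the record halted at $v$. By A.1, its second case holds for at most one child. The claim therefore gives

$$P_{j+1}(k)\le(1-1/K)P_j(k-1)+(1/K)P_j(k)+O(\eta).$$

Since $P_0(k)=0$ for $k\le0$, induction yields

$$P_h(m)\le\Pr\{\mathrm{Bin}(h,1-1/K)<m\}+O(h\eta).$$

If the window of the root is never entered, then $P_h(m)=0$.

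For a leaf $v$, apply the claim to the event that the procedure is halted or returns a value at most $\tau_v$. Under $\mu_v$, a value at most $\tau_v$ has probability $O((h+1)\eta)$, by A.3 and Lemma 3.2. Under $\mu_v^+$, averaged over the leaves, its probability is thus at most $P_h(m)+O((h+1)\eta)$.

Lemma 3.2 and A.3 transfer this bound to the average success probability of the method over problems with good masks. Some problem does no better than the average. Q.E.D.

All our masks are built from the points and weights

$$t_i=D^2\sin^2\frac{\pi i}{300D},\qquad b_i=i^{-5/4}+\eta\, i^{-2}\xi_i,\qquad 1\le i\le150D, \tag{3.3}$$

where the $\xi_i$ are independent standard Gaussians. Note that $(i/150)^2\le t_i\le D^2$.

The weights are called good if $\frac12\le i^{5/4}b_i\le\frac32$ for all $i$. By Chebyshev's inequality, this fails with probability $O(\eta^2)$. Good weights have sum at most $7$. With $[f]=\max_i|f(t_i)|/i^2$, we have

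$$\mathrm{sd}\left(\sum b_if(t_i)\right)\ge\eta[f]. \tag{3.4}$$

To verify A.2 we use an inequality of Bernstein type; see [3] for related results.

**LEMMA 3.3.** *Let $f$ be rational of degree at most $D$, with no pole in $|z|<2D^2$. Then $|f|=O([f])$ on $[0,1]$, and $|f|=O(e^{16y}[f])$ on $[-y^2,0]$ for $0\le y\le D/3$.*

*Proof.* Put $t=D^2\sin^2(\vartheta/2)$. The Fejér kernel

$$F(t)=\left(\frac{\sin(D\vartheta/2)}{D\sin(\vartheta/2)}\right)^2$$

is a polynomial in $t$ of degree $D-1$. It satisfies $0\le F(t)\le1/t$ on $(0,D^2]$, $F\ge1/2$ on $[0,1]$, and $F\ge1$ on the negative axis. Let $G(\vartheta)=f(t)F(t)$, and let $M$ be the maximum of $|G|$ for real $\vartheta$.

With $\zeta=e^{\mathrm i\vartheta}$, the map $t=D^2(2-\zeta-1/\zeta)/4$ is injective on the unit disk, and $|t|<2D^2$ for $1/5\le|\zeta|\le1$. Hence $G$, as a function of $\zeta$, has at most $2D$ poles in the disk, all in $|\zeta|\le1/5$. For such a pole $a$ and $|\zeta|=e^{-s}$ with $0\le s\le2/3$,

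$$\frac{|1-\overline a\zeta|}{|\zeta-a|}\le\frac{1-|a|e^{-s}}{e^{-s}-|a|}\le1+4s.$$

Multiply $G$ by the Blaschke product that removes these poles and use the maximum principle. Since $G$ is even, we get

$$|G(\vartheta)|\le Me^{8D|\operatorname{Im}\vartheta|},\qquad |\operatorname{Im}\vartheta|\le2/3. \tag{3.5}$$

Cauchy's estimate now gives $|G'|\le8eDM$ on the real axis. Every point of $[0,\pi]$ is within $\pi/(150D)$ of an angle corresponding to some $t_i$, and $8e\pi/150<1/2$. Thus

$$M\le2\max_i|f(t_i)F(t_i)|=O([f]).$$

This proves the bound on $[0,1]$. A point of $[-y^2,0]$ corresponds to $\vartheta=\mathrm is$ with $0\le s\le2y/D$, so (3.5) proves the other bound. Q.E.D.

## 4. Lower bounds for convex problems

In this section a step is acceptable if it is feasible and $\varphi(p)\le\theta\varphi^*$.

**THEOREM 4.1.** *Let $h\ge0$ be an integer, $0<\theta,\eta_0<1$, and $n\ge\kappa^{c_0}$. Suppose that a randomized method uses at most $m$ shifts and $N$ operations, where*

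$$N+1\le c\left(\frac{\theta\eta_0^2}{(h+1)^2}\right)^3\kappa^{1/e_h}. \tag{4.1}$$

*Then on some problem of order $n$ with $I\preceq B\preceq\kappa I$, it returns an acceptable step with probability at most $\Pr\{\mathrm{Bin}(h,\frac12)<m\}+\eta_0$.*

*Proof.* Let $D=4(N+1)$. Let $\eta$ be a small absolute multiple of $\eta_0/(h+1)$, and let $A$ be a large absolute multiple of $1/(\theta\eta^2)$. By (4.1), $(A^3D)^{e_h}\le\kappa$. Put

$$R_k=A^{k+2}D,\qquad s_0=1,\qquad s_k=(s_{k-1}R_{k-1})^4.$$

We use a binary tree of depth $h$. A vertex at height $k$ above the leaves carries an interval $[x,X]$ with $X=s_kx$. The root has $x=1$. The children of $[x,X]$ carry $[x,s_{k-1}x]$ and $[X/s_{k-1},X]$.

For a vertex at height $k$, define

$$L=\frac{x}{A^{k+3}s_k},\qquad H=A^{k+3}s_kX,\qquad \Omega_v=\left\{\frac{x}{s_kR_k^2}\le|z|<s_kR_k^2X\right\},$$

$$\rho_v=A^{k+1}X^2\sum_ib_i\,\delta_{Ht_i}+A^{k+1}X\sum_ib_i'\,\frac{L}{t_i}\,\delta_{L/t_i}. \tag{4.2}$$

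Here $b$ and $b'$ are independent copies of the weights (3.3), drawn afresh for every vertex. We call the two sums the upper and lower parts of the mask.

At the vertices with $x=1$, we omit the lower part and enlarge the window to the disk $|z|<s_kR_k^2X$. A leaf has $x=X$, and its target is $x^2\delta_x$.

We first check A.1 and the spectrum. The window of the lower child ends at radius $s_{k-1}^2R_{k-1}^2x=\sqrt{xX}$, which is where the window of the upper child begins. Both lie within the radii $x/s_k\ge L$ and $s_kX\le H$, except that a disk extends down to zero. This gives A.1.

Every mask lies in its own window. A vertex with $x>1$ is, or descends from, the upper child of a vertex with $x=1$, so its window lies in $|z|\ge1$. The masks of the remaining vertices also lie in $[1,\infty)$. The window of the root has radius

$$s_h^2R_h^2=\prod_{k=0}^hR_k^{2\cdot4^{h-k}}\le(A^3D)^{e_h}\le\kappa,$$

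because the exponents sum to $e_h$ and the mean of $k$ with these weights is less than one. All atoms therefore lie in $[1,\kappa]$.

For good weights, the two parts of (4.2) satisfy

$$\begin{aligned}\text{upper part:}&\quad \textstyle\int d\rho=O(A^{k+1}X^2),&&\textstyle\int\lambda^{-1}d\rho=O(x/A^2),\\ \text{lower part:}&\quad \textstyle\int d\rho=O(x^2/A^2),&&\textstyle\int\lambda^{-1}d\rho=O(A^{k+1}X).\end{aligned} \tag{4.3}$$

We next verify A.2, beginning with a vertex that has $x>1$. Let $f$ have degree at most $D$ and no pole in $\Omega_v$. Each pole then satisfies $|z|\ge2D^2H$ or $|z|<L/(2D^2)$. Write $f=f_++f_-$, where $f_-$ is the sum of the principal parts at the poles of the second kind. Put

$$S_+(f)=[f(Ht)],\qquad S_-(f)=[(L/t)f(L/t)].$$

Since $f_-(\infty)=0$, Lemma 3.3 applies to both $f_+(Ht)$ and $(L/t)f_-(L/t)$. It gives

$$|f_+(\lambda)|=O(S_+(f_+))\quad(0\le\lambda\le H),\qquad \lambda|f_-(\lambda)|=O(S_-(f_-))\quad(\lambda\ge L). \tag{4.4}$$

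Evaluating each bound on the other group of atoms yields

$$S_+(f_+)\le S_+(f)+O(S_-(f_-)/H),\qquad S_-(f_-)\le S_-(f)+O(L\,S_+(f_+)).$$

As $L/H\le A^{-6}$, these inequalities can be solved to give

$$S_+(f_+)=O(S_+(f)+S_-(f)/H),\qquad S_-(f_-)=O(S_-(f)+L\,S_+(f)).$$

Substitution in (4.4) shows that

$$|f(\lambda)|=O\left(S_+(f)+S_-(f)/\lambda\right),\qquad L\le\lambda\le H. \tag{4.5}$$

Let $\rho$ be a good mask of a child, or the target when $k=0$. It is supported in $[L,H]$. By (4.3), or directly for the target, $\int d\rho=O(A^kX^2)$ and $\int\lambda^{-1}d\rho=O(A^kX)$. Hence (4.5) and (3.4) give

$$\left|\int f\,d\rho\right|=O\left(A^k\left(X^2S_+(f)+XS_-(f)\right)\right)\le O\left(\frac1{A\eta}\right)\mathrm{sd}\left(\int f\,d\rho_v\right).$$

Our choice of $A$ makes the last factor $O(1/(A\eta))$ at most $\eta$. When $x=1$, we have $f=f_+$. The first bound in (4.4) then gives the same conclusion without $S_-$. This proves A.2.

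For A.3, consider a leaf with target $x^2\delta_x$. Under $\mu_v^+$, a unit step along the corresponding component of $-g$ decreases $\varphi$ by $x/2$. Every acceptable step thus has value at most $\tau_v=-\theta x/2$.

Under $\mu_v$, an upper part can contribute at most $\frac12\int\lambda^{-1}d\rho$ to the decrease. A lower part can contribute at most $(\int d\rho)^{1/2}$. The left endpoints of all ancestors are at most $x$, so (4.3) gives

$$-\varphi^*=O((h+1)x/A)<\theta x/2.$$

Finally, $D$, $1/\eta$, the number of atoms, the weights and their reciprocals are all bounded by an absolute power of $\kappa$. So A.4 holds for $n\ge\kappa^{c_0}$, and Theorem 3.1 completes the proof. Q.E.D.

The next result applies to every extension of the dogleg method that factors only $B$, however many further products and solves it combines.

**THEOREM 4.2.** *Let $n\ge\kappa^{c_0}$. Suppose that a randomized method uses only the shift $0$, and returns an acceptable step with probability at least $2/3$ whenever $I\preceq B\preceq\kappa I$. Then $N+1>c\,\theta^2\kappa^{1/4}$.*

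*Proof.* Suppose not. Take $\eta$ to be a small absolute constant, and define $D$, $A$ and $R_0$ as above. Then $R_0^4\le\kappa$. Use a single vertex with $x=X=R_0^2$ and both parts of the mask (4.2). Its window is $1\le|z|<R_0^4$, and A.1–A.4 hold as before. The point $0$ is outside the window, so Theorem 3.1 bounds the success probability by $O(\eta)<2/3$. Q.E.D.

**COROLLARY 4.3.** *Fix $0<\theta<1$, and consider problems with $I\preceq B\preceq\kappa I$ and $n\ge\kappa^{c_0}$, as $\kappa\to\infty$.*

(i) *For fixed $m$, the least worst case number of operations is $\Theta(\kappa^{1/e_m})$. This holds for deterministic methods and for methods with failure probability at most $2^{-m-1}$.*

(ii) *With any number of shifts and success probability $2/3$, the least worst case number of operations is $\Theta(\log\log\kappa)$.*

(iii) *For fixed $b>0$, the least number of shifts with which a deterministic method succeeds in $(\log\kappa)^b$ operations is*

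$$\log_4\left(\frac{\log\kappa}{\log\log\kappa}\right)+O(1).$$

*Proof.* The upper bounds follow from Theorem 2.1. For (ii), use it with $m=\lceil\log_4\log\kappa\rceil$.

For the lower bound in (i), take $h=m$ and $\eta_0=2^{-m-2}$ in Theorem 4.1. The binomial probability is then $1-2^{-m}$. The same choice shows that a successful deterministic method has $\log\kappa=O(e_m(\log(N+1)+m+1))$. When $m\le\log\log\kappa$, this gives the lower bound in (iii), and otherwise there is nothing to prove.

For success probability $2/3$, take $h=2m$ and $\eta_0=1/7$. The binomial probability is then at most $1/2$. Since we may take $m=N$, we obtain $\log\kappa=O(16^N\log(N+2))$, which proves (ii). Q.E.D.

## 5. Negative curvature

We now let $B$ be any symmetric matrix with $\|B\|\le1$, and assume $\|g\|\le1$ and $0<\varepsilon\le1/2$. A step is acceptable if it is feasible and $\varphi(p)\le\varphi^*+\varepsilon$. Let $\lambda_1$ be the least eigenvalue of $B$.

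The upper bound combines two known devices: successive shifts toward $\lambda_1$, as in [7], and the correction along an approximate eigenvector from [13].

We use the following result of Kuczyński and Woźniakowski [12]. Apply $j$ Lanczos steps to a positive semidefinite matrix of order $n$, starting from a uniformly random unit vector. The probability that the largest Ritz value is less than $1-\xi$ times the largest eigenvalue is at most $1.648\sqrt n\,e^{-\sqrt\xi(2j-1)}$.

**THEOREM 5.1.** *There is a randomized method with exact solves that returns an acceptable step with probability at least $2/3$, using at most $m$ shifts and*

$$O\left((m+1)\,\varepsilon^{-1/(2m+2)}\log\frac{(m+1)n}{\varepsilon}\right)$$

*operations.*

*Proof.* It suffices to reach accuracy $6\varepsilon$. Put $d=\varepsilon^{-1/(2m+2)}$ and $u_j=d^{-2j}$. We construct unit vectors $y_1,\ldots,y_{m+1}$ with $y_j^TBy_j\le\lambda_1+u_j$. The first comes from the Lanczos method for $I-B$ with $\xi=1/(4d^2)$.

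Given $y_j$ with $j\le m$, put $\sigma_j=2u_j-y_j^TBy_j$. Then $u_j\le\lambda_1+\sigma_j\le2u_j$. Apply the Lanczos method with the same $\xi$ to $G_j=(B+\sigma_jI)^{-1}$. Let $y$ be the unit Ritz vector, and put $y_{j+1}=G_jy/\|G_jy\|$. Then

$$y_{j+1}^T(B+\sigma_jI)y_{j+1}=\frac{y^TG_jy}{\|G_jy\|^2}\le\frac1{y^TG_jy}\le\frac{\lambda_1+\sigma_j}{1-\xi}\le\lambda_1+\sigma_j+u_{j+1}.$$

With $O(d\log(2(m+1)n))$ steps in each run, all runs succeed with probability at least $2/3$.

Let $V$ be spanned by $y_{m+1}$ and by the Krylov spaces of $B,G_1,\ldots,G_m$ started at $g$, each built with $O(d\log(1/\varepsilon))$ steps. The method returns the minimizer of $\varphi$ over the unit ball of $V$.

Put $\alpha=\max\{\alpha^*,\varepsilon-\lambda_1\}$. By (1.2), $\|p_\alpha\|\le1$, and hence $w(\alpha)\le1$. If $\alpha+\lambda_1\ge u_1$, then $B+\alpha I$ has condition number at most $3d^2$. Otherwise $u_{j+1}\le\alpha+\lambda_1\le u_j$ for some $1\le j\le m$, and $G_j(B+\alpha I)=I+(\alpha-\sigma_j)G_j$ has condition number at most $2d^2$. In either case the corresponding conjugate gradient iterates lie in $V$, so $p_\alpha$ is within distance $\varepsilon$ of $V$.

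If $\alpha=\alpha^*$, put $\tilde p=p_\alpha$, which is optimal. Otherwise $\alpha+\lambda_1=\varepsilon$. In that case choose $|\tau|\le2$ so that $\tilde p=p_\alpha+\tau y_{m+1}$ has unit length. By (2.1),

$$\varphi(\tilde p)=-\tfrac12(w(\alpha)+\alpha)+\tfrac12\tau^2\|y_{m+1}\|_\alpha^2\le\varphi^*+4\varepsilon.$$

The orthogonal projection of $\tilde p$ on $V$ is feasible and is within $\varepsilon$ of $\tilde p$. Since $\varphi$ has Lipschitz constant $2$ on the ball, its value is at most $\varphi^*+6\varepsilon$. Q.E.D.

For fixed $m$ and large dimension, neither the exponent nor the logarithm can be improved.

**THEOREM 5.2.** *Let $\varepsilon\le(c_0(m+1))^{-(m+1)}$ and $n\ge\varepsilon^{-c_0}$. Suppose that a randomized method with at most $m$ shifts and $N$ operations returns an acceptable step with probability at least $2/3$ on every problem of order $n$ with $\|B\|\le1$ and $\|g\|\le1$. Then*

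$$N\ge c\,(m+1)^{-3/2}\,\varepsilon^{-1/(2m+2)}\log n.$$

*Proof.* Put

$$K=4(m+1),\qquad y=\frac{\log n}{64(m+1)},\qquad D=\left\lfloor\frac{y\,\varepsilon^{-1/(2m+2)}}{8\sqrt{m+1}}\right\rfloor.$$

The hypotheses give $y\ge1$ and $D\ge\max\{3y,8\}$. It suffices to obtain a contradiction from $4(N+1)\le D$. Let $\eta$ be a small absolute multiple of $1/(m+1)$, and let $A$ be a large absolute multiple of $e^{16y}/\eta^2$.

We use a tree of depth $m$ with $K$ children at each interior vertex. A vertex has a center $a$ and a scale $u$, and its window is the disk $|z-a|<2uD^2$. The root has $a=0$ and $u=D^{-2}$.

Divide $[a-uy^2,a]$ into $K$ equal intervals. These are the diameters of the windows of the children, whose scale is therefore $uy^2/(4KD^2)$. This gives A.1.

At depth $j$ we take the mask

$$\rho_v=\varepsilon^2A^{-j-1}\sum_ib_i\,\delta_{a+ut_i},$$

with fresh weights (3.3). The target of a leaf is $\varepsilon^2A^{-m-2}\delta_{a-uy^2}$. All atoms lie in $[-1,1]$, and for good masks $\|g\|\le\varepsilon$.

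The measure to be concealed by a mask at depth $j$ lies in $[a-uy^2,a]$ and has mass at most $7\varepsilon^2A^{-j-2}$. Lemma 3.3, applied to $f(a+ut)$, and (3.4) give the inequality in A.2 with the factor $O(e^{16y}/(A\eta))\le\eta$.

At a leaf, $a\le0$ and

$$uy^2=(y/D)^{2m+2}(4K)^{-m}>4\varepsilon.$$

Without the target, all eigenvalues exceed $a$, so $\varphi^*\ge a/2-\varepsilon$. With the target, every acceptable step has value at most

$$\tau_v=(a-uy^2)/2+\varepsilon<a/2-\varepsilon.$$

This is A.3.

By the hypothesis on $\varepsilon$, we have $A^{m+1}\le n^{1/4}\varepsilon^{-2}$. The left side of (3.1) is thus at least a constant times $n^{3/4}\varepsilon^2D^{-5/4}$. The numbers $D$, $r$ and $1/\eta$ are bounded by a fixed power of $\varepsilon^{-1}\log n$. Hence A.4 holds when $c_0$ is large.

Theorem 3.1 now bounds the success probability on some problem by $m/K+O((m+1)\eta)<2/3$, a contradiction. Q.E.D.

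**COROLLARY 5.3.** *Fix $b\ge2$, let $n\ge\varepsilon^{-c_0}$, and allow $(\log(1/\varepsilon))^b$ operations with exact solves. As $\varepsilon\to0$, success with probability $2/3$ on all problems with $\|B\|\le1$ and $\|g\|\le1$ requires*

$$\Omega\left(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\right)$$

*shifts. If in addition $B\succeq0$, then $O(\log\log(1/\varepsilon))$ shifts suffice.*

*Proof.* If the hypothesis on $\varepsilon$ in Theorem 5.2 fails, then $(m+1)\log(c_0(m+1))>\log(1/\varepsilon)$. If it holds, that theorem and $m\le N$ give $\log(1/\varepsilon)=O((m+1)\log(N+2))$. Either inequality proves the first assertion.

Let $B\succeq0$. Then $\alpha=\max\{\alpha^*,\varepsilon\}$ lies in $[\varepsilon,1]$, and $\varphi(p_\alpha)\le\varphi^*+\varepsilon/2$ by (2.1). For $\sigma\ge\varepsilon$, we have $\alpha>\sigma$ exactly when $\|p_\sigma\|>1$. Bisection on $\log\alpha$, in the spirit of [18], therefore finds a shift within a factor of two of $\alpha$ after $O(\log\log(1/\varepsilon))$ factorizations.

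Another $O(\log(1/\varepsilon))$ solves with that shift span a space within distance $\varepsilon/4$ of $p_\alpha$. Minimizing $\varphi$ over the unit ball of this space gives an acceptable step. Q.E.D.
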